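# Bounded Linear Zeroth-Order Estimators on Nonsmooth Convex Functions: A Classification in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which finite-difference estimators make zeroth-order stochastic gradient descent converge on nonsmooth convex functions. We consider linear difference estimators with bounded i.i.d. stencils, and additive centered i.i.d. evaluation noise with positive variance and finite moments. The step sizes and difference widths are proportional to $n^{-p}$ and $n^{-q}$, where $0<q<p-\frac12\le\frac12$. In dimension $d\ge3$, the iterates approach the minimizers of every coercive Lipschitz convex function, almost surely and from every initial point, in exactly three cases:

1. $p<3q$;
2. $p=3q$, and the mean of the estimator is the gradient of a convolution of the objective with a possibly signed kernel;
3. $p>3q$, and such a kernel exists and gives nonnegative mass to every cone, wherever its apex lies.

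This cone positivity is strictly weaker than nonnegativity of the kernel. For $d\ge3$ it is also the exact condition under which a small constant width and a small persistent bias always produce a small limiting error. No estimator that is exact on cubic polynomials satisfies it. In the plane we prove the same statements, except for the necessity of cone positivity.

## I. Introduction

The subject of this paper is the recursion

$$x_{n+1}=x_n-\alpha_ng_n,\qquad g_n=\frac1{\lambda_n}\sum_{j=1}^m\big(f(x_n+\lambda_nu_n^j)+\xi_n^j\big)v_n^j. \tag{1}$$

Here $f:\mathbb R^d\to\mathbb R$ is convex, $\alpha_n$ is the step size, $\lambda_n$ is the difference width, and $\xi_n^j$ is evaluation noise. The random offsets $u_n^j\in\mathbb R^d$ and weights $v_n^j\in\mathbb R^d$ form the *stencil*.

Different stencils give the Kiefer–Wolfowitz method [2], simultaneous perturbation stochastic approximation (SPSA) [3], spherical smoothing [4], and higher-order estimators designed for very smooth objectives [5]–[8]. A survey is given in [9].

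Paul, Shenoy and Mahindrakar [1] treat such methods as stochastic recursive inclusions with a persistent bias. They use input-to-state stability to pass from a small bias to a small limiting error, and they ask for a closer study of the role of $\lambda$. For smooth objectives and unbiased evaluations, the bias does vanish with $\lambda$, which is also the basis of the convergence theory in [10].

At a kink it does not. For $f(x)=|x|$, the central difference at $x=\lambda/2$ equals $1/2$ for every $\lambda$, whereas the derivative equals $1$. The standard remedy is an estimator whose mean is the gradient of $f$ convolved with a probability density [4], [11], [12]. An almost sure convergence theorem for one such estimator appears in [13]. This approach gives a sufficient condition and says nothing about other stencils. SPSA for nondifferentiable convex losses is studied in [14], whose result we do not use.

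Call (1) *universal* if it converges almost surely to the set of minimizers, for every coercive Lipschitz convex $f$ and every initial point. Our contributions are as follows. They concern bounded stencils and nondegenerate i.i.d. noise with finite moments. Except in Theorem 2, the gains are $\alpha_n\propto n^{-p}$ and $\lambda_n\propto n^{-q}$, as in Assumption 3.

- **Cone Positivity.** For $p>3q$ and $d\ge3$, the scheme is universal if and only if its mean comes from a kernel that gives nonnegative mass to every cone (Theorem 1(c)). This range contains the usual tunings for smooth problems. The admissible class is strictly larger than the class of probability kernels. For each estimator outside it, we construct one fixed convex function on which the iterates are trapped with positive probability. No adversarial bias is involved.

- **The Critical Line.** For $p=3q$ and $d\ge2$, the scheme is universal if and only if it has a kernel, with no condition on signs (Theorem 1(b)). It is known that noise can free an iteration from local minima [15]–[17]. The analyses in [16], [17] use an explicit Gibbs distribution. Our limiting diffusion need not be reversible, and we argue by induction on the dimension instead. For $p<3q$, a short argument shows that every estimator is universal, which completes the classification.

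- **Persistent Bias and Higher-Order Estimators.** In the constant-width setting of [1], with $d\ge3$, cone positivity is necessary and sufficient for the limiting error to vanish with the width and the bias (Theorem 2). We also show that no estimator that is exact on cubics is universal when $p>3q$ and $d\ge2$ (Corollary 1). This covers the higher-order estimators of [7], [8].

## II. Notation and Math Preliminaries

Unless stated otherwise, $d\ge2$. The norm is Euclidean, $\bar B(x,r)$ is a closed ball, and $\partial_eh$ is the derivative of $h$ in the direction $e$. For an integrable function $k$ we write $k(A)=\int_Ak$. A *sublinear* function is finite, convex and positively homogeneous. Constants $C$ do not depend on $n$ or on the current iterate.

Let $\mathcal C$ be the class of convex, globally Lipschitz, coercive functions. For $f\in\mathcal C$, let $G$ be a Lipschitz constant, $S$ the set of minimizers, and $P_S$ the projection onto $S$. Put

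$$V(x)=\sqrt{1+\operatorname{dist}(x,S)^2},\qquad \hat x=\frac{x-P_Sx}{\operatorname{dist}(x,S)}\quad(x\notin S).$$

The gradient $\nabla V(x)=(x-P_Sx)/V(x)$ is bounded by one and is $1$-Lipschitz.

For each $\delta>0$, convexity gives $c_\delta>0$ such that $f(x)-\min f\ge c_\delta\operatorname{dist}(x,S)$ whenever $\operatorname{dist}(x,S)\ge\delta$. For such $x$ and any $y$, the subgradient inequality gives

$$\langle\pi,\hat x\rangle\ge c_\delta-2G\|y-x\|/\delta\qquad\forall\,\pi\in\partial f(y). \tag{2}$$

Let $\mathcal H$ be the set of convex $G$-Lipschitz functions that vanish at $0$. It is compact under locally uniform convergence, and it contains the rescalings

$$f^{x,\lambda}(u)=\big(f(x+\lambda u)-f(x)\big)/\lambda .$$

Let $K_h$ be the closed convex hull of all subgradients of $h$. If $h_i\to h$ and $\pi_i\in\partial h_i(u)$, then every cluster point of $\pi_i$ lies in $\partial h(u)$ [18, Thm. 24.5]. Hence (2) implies

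$$\lambda_i\to0,\ \ \operatorname{dist}(x_i,S)\ge\delta,\ \ \hat x_i\to e,\ \ f^{x_i,\lambda_i}\to h\quad\Longrightarrow\quad\min_{\pi\in K_h}\langle\pi,e\rangle\ge c_\delta. \tag{3}$$

Call $h$ *flat* if $\partial_\theta h$ is constant for some unit vector $\theta$. Call it *conic* if it is a translate of a sublinear function, up to an additive constant. The next lemma is a form of the semismoothness of convex functions [19].

**Lemma 1.** *Let $f$ be convex and Lipschitz, let $\lambda_i$ be bounded, and suppose $f^{x_i,\lambda_i}\to h$. If $\|x_i\|\to\infty$, then $h$ is flat. If $\lambda_i\to0$, then $h$ is flat or conic.*

*Proof.* We pass to subsequences freely. Let $h$ be differentiable at $u$ and take $\pi_i\in\partial f(x_i+\lambda_iu)$, so that $\pi_i\to\nabla h(u)$. By monotonicity,

$$\langle\pi_i-\pi,\ x_i+\lambda_iu-y\rangle\ge0\qquad\forall\,y,\ \forall\,\pi\in\partial f(y).$$

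Suppose that $\|x_i\|\to\infty$ and $x_i/\|x_i\|\to\theta$. Dividing by $\|x_i\|$ shows that $\nabla h(u)$ maximizes $\langle\cdot,\theta\rangle$ over $K_f$. Thus $\partial_\theta h$ is constant.

Now suppose that $x_i\to\bar x$ and $\lambda_i\to0$, so that $\nabla h(u)\in\partial f(\bar x)$. If $\|x_i-\bar x\|/\lambda_i\to\infty$, the same argument applies with $y=\bar x$ and with $\partial f(\bar x)$ in place of $K_f$. Otherwise $(x_i-\bar x)/\lambda_i\to z$, and $h(u)=f'(\bar x;z+u)-f'(\bar x;z)$ is conic. ∎

We also need a standard drift criterion.

**Lemma 2.** *Let $Z_i$, $\mu_i\ge0$ and $\vartheta_i\ge0$ be adapted to a filtration $\mathcal G_i$, with $\sum\mu_i=\infty$ and $\sum\vartheta_i<\infty$ almost surely. Suppose that, for all large $i$,*

$$\mathbb E[(Z_{i+1}-Z_i)^2\mid\mathcal G_i]\le\vartheta_i,$$

*and that $\mathbb E[Z_{i+1}-Z_i\mid\mathcal G_i]\le\vartheta_i-\mu_i$ on $\{Z_i>\ell\}$. Then $\limsup Z_i\le\ell$ almost surely.*

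*Proof.* The martingale part $N_i$ of $Z_i$ converges. If $Z_i>\ell$ for all large $i$, then $Z_i\to-\infty$, which is absurd. So the last index $j\le i$ with $Z_j\le\ell$ tends to infinity with $i$. Finally,

$$Z_i\le\ell+\sqrt{\vartheta_j}+\sum_{l\ge j}\vartheta_l+N_i-N_j.\qquad∎$$

## III. Asymptotic Convergence Analysis

We work under the following assumptions.

**Assumption 1.** The stencils $(u_n^j,v_n^j)_{j\le m}$ are i.i.d. in $n$. The weights are bounded, $\|u^j\|\le1$, and

$$\sum_jv^j=0,\qquad\mathbb E\sum_jv^j(u^j)^\top=\mathbb I_d.$$

**Assumption 2.** The variables $\xi_n^j$ are i.i.d. and independent of the stencils. They have mean zero, variance $\sigma^2>0$, and finite moments of all orders.

**Assumption 3.** $\alpha_n=\alpha_1n^{-p}$ and $\lambda_n=\lambda_1n^{-q}$, with $\alpha_1,\lambda_1>0$ and $0<q<p-\frac12\le\frac12$.

Assumption 1 says that the estimator uses differences of function values and is unbiased for affine functions. It excludes unbounded directions and one-point estimators. Assumption 3 is the power-law form of the usual conditions $\lambda_n\to0$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2/\lambda_n^2<\infty$.

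The mean of the estimator is described by a vector measure $\nu$:

$$\nu(A)=\mathbb E\sum_jv^j\mathbf 1\{u^j\in A\},\qquad H_\lambda f(x)=\frac1\lambda\int f(x+\lambda u)\,d\nu(u).$$

Write $H=H_1$, so that $H_\lambda f(x)=Hf^{x,\lambda}(0)$. For $h\in\mathcal H$, the fields $Hh$ are uniformly bounded, are uniformly Lipschitz, and depend continuously on $h$.

Let $\mathcal F_n$ be generated by the stencils and noise before step $n$. Then

$$g_n=H_{\lambda_n}f(x_n)+D_n+\zeta_n/\lambda_n,\qquad\zeta_n=\sum_j\xi_n^jv_n^j, \tag{4}$$

where $D_n$ is a bounded martingale difference. The $\zeta_n$ are i.i.d. and centered. Their covariance $\Gamma=\sigma^2\,\mathbb E\sum_jv^j(v^j)^\top$ is positive definite by Assumption 1.

**Definition 1.** A *kernel* of the estimator is a compactly supported integrable function $k$ with $\nu=-\nabla k$ in the sense of distributions. It is *cone-positive* if

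$$k\big(\{y+r\theta:\ r>0,\ \theta\in\Theta\}\big)\ge0$$

for every $y\in\mathbb R^d$ and every Borel subset $\Theta$ of the unit sphere.

A kernel may change sign. It satisfies

$$\int k=1,\qquad Hh(y)=\int\nabla h(y+u)\,k(u)\,du \tag{5}$$

for every Lipschitz $h$.

**Theorem 1 (Classification).** *Let Assumptions 1–3 hold and let $d\ge2$. Call (1) universal if $\operatorname{dist}(x_n,S)\to0$ almost surely for every $f\in\mathcal C$ and every $x_1\in\mathbb R^d$.*

*(a) If $p<3q$, the scheme is universal.*

*(b) If $p=3q$, it is universal if and only if the estimator has a kernel.*

*(c) If $p>3q$, a cone-positive kernel is sufficient for universality, and a kernel is necessary. If moreover $d\ge3$, a cone-positive kernel is necessary.*

Boundedness of the iterates is part of the conclusion. We prove sufficiency in (c) here, part (b) in Section IV, necessity in (c) in Section V, and part (a) in Appendix I.

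**Proposition 1.** *Suppose the estimator has a cone-positive kernel. For $f\in\mathcal C$ and $\delta>0$ there is $\lambda_0>0$ such that*

$$\langle H_\lambda f(x),\hat x\rangle\ge c_\delta/2\qquad\text{whenever }\lambda\le\lambda_0\text{ and }\operatorname{dist}(x,S)\ge\delta.$$

*Proof.* We first show that $Hh(0)\in K_h$ if $h$ is conic or flat.

If $h$ is conic with apex $y$, then $\nabla h(u)$ depends only on $(u-y)/\|u-y\|$. The image of $k\,du$ under this map is a probability measure, so (5) gives $Hh(0)\in K_h$.

If $h$ is flat along $\theta$, then $\nabla h(u)$ depends only on the projection of $u$ onto $\theta^\perp$. A circular cylinder with axis parallel to $\theta$ is an almost-everywhere limit of cones whose apexes recede along the axis. The marginal of $k$ on $\theta^\perp$ therefore gives nonnegative mass to every ball, so it is a probability density. Again $Hh(0)\in K_h$.

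If the proposition failed along sequences $x_i$ and $\lambda_i\to0$, we could assume that $f^{x_i,\lambda_i}\to h$ and $\hat x_i\to e$. Then $\langle Hh(0),e\rangle\le c_\delta/2$. By Lemma 1, $Hh(0)\in K_h$, which contradicts (3). ∎

*Proof of sufficiency in Theorem 1(c).* By (4) and the smoothness of $V$,

$$\mathbb E[V(x_{n+1})-V(x_n)\mid\mathcal F_n]\le-\alpha_n\langle\nabla V(x_n),H_{\lambda_n}f(x_n)\rangle+C\alpha_n^2/\lambda_n^2. \tag{6}$$

The conditional second moment of this increment is at most $C\alpha_n^2/\lambda_n^2$. By Proposition 1, Lemma 2 applies to $V(x_n)$, with $\ell=\sqrt{1+\delta^2}$ and $\mu_n$ a positive multiple of $\alpha_n$. Now let $\delta\downarrow0$. ∎

To detect estimators without a kernel, we use their response to a single kink. For orthonormal vectors $a,e$, define

$$\psi(s)=\Big\langle a,\int|s+\langle a,u\rangle|\,d\nu(u)\Big\rangle,\qquad\tau(s)=\Big\langle e,\int|s+\langle a,u\rangle|\,d\nu(u)\Big\rangle. \tag{7}$$

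Both functions are Lipschitz. For $|s|\ge1$ we have $\psi(s)=\operatorname{sign}s$ and $\tau(s)=0$. The Fourier argument below resembles the one in Eaton's characterization of spherical laws [20].

**Lemma 3.** *If $\tau\equiv0$ for every orthonormal pair $a,e$, then the estimator has a kernel.*

*Proof.* Differentiating $\tau$ twice shows that the image of the scalar measure $\langle e,\nu\rangle$ under $u\mapsto\langle a,u\rangle$ vanishes. Thus the Fourier transform $\hat\nu(\omega)$ is a complex multiple of $\omega$ for every $\omega\ne0$. Equivalently, $\partial_i\nu_j=\partial_j\nu_i$ for all $i,j$.

Hence $\nu=-\nabla k$ for a distribution $k$. This distribution is a locally integrable function, because its gradient is a finite measure. It is constant on the connected set $\{\|u\|>1\}$, and we subtract that constant. ∎

## IV. Almost Sure Convergence on the Critical Line

In this section $p=3q$, so $\rho=\lambda_n^3/\alpha_n$ is constant. At the spatial scale $\lambda_n$, drift and noise then have the same order. For convex Lipschitz $h$, consider

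$$dY_t=-Hh(Y_t)\,dt+dW_t,\qquad Y_0=0,\qquad J_T(h)=\mathbb E\,h(Y_T)-h(0), \tag{8}$$

where $W$ is a Brownian motion with covariance $\Gamma/\rho$. By Grönwall's inequality, $J_T$ is continuous on $\mathcal H$.

Let $n[T]$ be the first index with $\sum_{l=n}^{n[T]-1}\alpha_l\ge T\lambda_n$. The following diffusion approximation is proved in Appendix II.

**Proposition 2.** *For $f\in\mathcal C$ and fixed $T>0$, uniformly in $x_n$,*

$$\mathbb E[f(x_{n[T]})-f(x_n)\mid\mathcal F_n]=\lambda_n\big(J_T(f^{x_n,\lambda_n})+o(1)\big),$$

$$\mathbb E[\|x_{n[T]}-x_n\|^2\mid\mathcal F_n]\le C\lambda_n^2.$$

A signed kernel can create spurious local minima. We show that they do not slow the long-run descent of (8). The use of state-dependent sampling times follows the approach of Malyshev and Menshikov to random walks; see [21].

**Proposition 3.** *Let $d\ge1$. Let $H$ be given by (5), where $k$ is compactly supported and integrable, has integral one, and has a finite measure as its gradient. Let $W$ have any positive definite covariance. Then every convex Lipschitz $h$ satisfies*

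$$\limsup_{T\to\infty}\frac{J_T(h)}T\le-\operatorname{dist}(0,K_h)^2.$$

*Proof.* We use induction on $d$, for all kernels and covariances at once. Dimension zero is trivial.

*Step 1: flat functions.* Suppose $h(y)=c\langle\theta,y\rangle+\bar h(\Pi y)$, where $\Pi$ projects onto $\theta^\perp$. By (5), the drift of $\langle\theta,Y_t\rangle$ is exactly $-c$. The process $\Pi Y_t$ solves (8) on $\theta^\perp$, for $\bar h$ and the marginal of $k$. Therefore

$$J_T(h)=-c^2T+J_T(\bar h),\qquad\operatorname{dist}(0,K_h)^2=c^2+\operatorname{dist}(0,K_{\bar h})^2.$$

The induction hypothesis gives the claim for $h$.

*Step 2: drift outside a ball.* Let $h$ be arbitrary, put $\varrho=\operatorname{dist}(0,K_h)$, and fix $\eta>0$. The limits $h'$ of $h^{y,1}$ as $\|y\|\to\infty$ form a compact set. Each of them is flat by Lemma 1 and satisfies $K_{h'}\subset K_h$.

By Step 1, finitely many open sets $\{J_T<(\eta-\varrho^2)T\}$ with $T\ge1$ cover this compact set. Hence there are $R>0$ and a Borel function $T(y)\ge1$, taking finitely many values, such that

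$$\mathbb E_y\,h(Y_{T(y)})-h(y)\le(\eta-\varrho^2)\,T(y)\qquad\text{for }\|y\|>R. \tag{9}$$

Set $T(y)=1$ on $B=\bar B(0,R)$. Define $t_0=0$, $t_{i+1}=t_i+T(Y_{t_i})$ and $Z_i=h(Y_{t_i})$. The increments of $Z_i$ have bounded conditional second moments. Its martingale part $N_i$ therefore satisfies $\max_{j\le i}|N_j|=o(i)$ almost surely.

*Step 3: visits to the ball.* If $\varrho=0$, we sum (9) from the last visit to $B$ and obtain

$$Z_i\le\max_Bh+C+\eta t_i+2\max_{j\le i}|N_j|.$$

If $\varrho>0$, take $\eta<\varrho^2$. In this case $h$ is unbounded below, so the open set $O=\{h<\min_Bh-L\}$ is nonempty for every $L$. Start the sampled chain in $O$. By (9), it can reach $B$ only if $N_i\ge L+(\varrho^2-\eta)i$ for some $i$. Doob's inequality on dyadic ranges of $i$ bounds the probability of this event by

$$C\sum_{l\ge0}\frac{2^l}{(L+(\varrho^2-\eta)2^l)^2},$$

which is less than $1/2$ for large $L$.

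Since the drift is bounded, Girsanov's theorem gives $\inf_{y\in B}\mathbb P_y(Y_1\in O)>0$. Each visit to $B$ is thus the last one with conditional probability bounded away from zero. So there are almost surely finitely many visits, and (9) applies from some index on.

In both cases $\limsup Z_i/t_i\le\eta-\varrho^2$ almost surely. The gaps $t_{i+1}-t_i$ are bounded and $W_t/t\to0$, so also $\limsup h(Y_t)/t\le\eta-\varrho^2$. The variables $h(Y_t)/t$, $t\ge1$, are bounded in $L^2$. We may therefore take expectations and let $\eta\downarrow0$. ∎

*Proof of sufficiency in Theorem 1(b).* Fix $\delta>0$. The set

$$\mathcal H_\delta=\{h\in\mathcal H:\ \partial_eh\ge c_\delta\text{ for some unit vector }e\}$$

is compact. By Proposition 3, it is covered by finitely many open sets $\{J_T<-2\}$ with $T\ge1$. By (3), these sets contain $f^{x,\lambda_n}$ whenever $n$ is large and $\operatorname{dist}(x,S)\ge\delta$.

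Starting from a large index, define $n_{i+1}=n_i[T]$. Here $T$ belongs to the first covering set that contains $f^{x_{n_i},\lambda_{n_i}}$, and $T=1$ if there is none. By Proposition 2, Lemma 2 applies with

$$Z_i=f(x_{n_i}),\qquad\ell=\min f+G\delta,\qquad\mu_i=\lambda_{n_i},\qquad\vartheta_i=C\lambda_{n_i}^2.$$

Indeed, the step sizes in block $i$ have a sum comparable to $\lambda_{n_i}$, and the width is asymptotically constant on the block. Thus $\sum\mu_i=\infty$ and

$$\sum_i\vartheta_i\le C\sum_n\alpha_n\lambda_n=C\rho\sum_n\alpha_n^2/\lambda_n^2<\infty.$$

The martingale part of $x_n$ converges and the mean field is bounded, so the oscillation of $x_n$ within blocks tends to zero. Hence $\limsup f(x_n)\le\min f+G\delta$. Let $\delta\downarrow0$. ∎

*Proof of necessity in Theorem 1(b).* We use a Poisson equation, as is customary in stochastic approximation [22]. Suppose there is no kernel. By Lemma 3, we can choose $a,e$ with $\tau\not\equiv0$. For $|\theta|<1$ put

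$$\gamma=\frac{a^\top\Gamma a}{2\rho},\qquad U(s)=\int_0^s(\psi-\theta),\qquad\bar\tau=\frac{\int\tau\exp(-U/\gamma)}{\int\exp(-U/\gamma)}.$$

As a function of $\theta$, the numerator is the Laplace transform of a nonzero compactly supported function. We can therefore fix $\theta$ with $\bar\tau\ne0$. Define $\chi$ by $\chi(0)=0$ and

$$\chi'(s)=\gamma^{-1}\exp(U(s)/\gamma)\int_{-\infty}^s(\tau-\bar\tau)\exp(-U/\gamma).$$

Then

$$\gamma\chi''-(\psi-\theta)\chi'=\tau-\bar\tau. \tag{10}$$

Direct integration gives $\chi'=\bar\tau/(\pm1-\theta)$ for $\pm s\ge1$. So $\chi''$ is Lipschitz with compact support, and $\chi(s)-s\chi'(s)$ is bounded.

Let $\Pi$ project onto $a^\perp$, put $r(x)=\sqrt{1+\|\Pi x\|^2}$, and take

$$f(x)=|\langle a,x\rangle|-\theta\langle a,x\rangle+r(x).$$

Then $f\in\mathcal C$ and $S=\{0\}$. Write $s_n=\langle a,x_n\rangle/\lambda_n$. Up to $O(\lambda_n)$, the components of $H_{\lambda_n}f(x_n)$ along $a$ and $e$ are $\psi(s_n)-\theta$ and $\tau(s_n)+\partial_er(x_n)$.

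Consider $Z_n=\langle e,x_n\rangle+\lambda_n\chi(s_n)$, and expand its increment by Taylor's formula.

- The second-order term has conditional mean $\alpha_n(\gamma\chi''(s_n)+o(1))$.
- The remainder has conditional mean $O(\alpha_n^3/\lambda_n^5)=o(\alpha_n)$.
- Replacing $\lambda_n$ by $\lambda_{n+1}$ contributes $O(\lambda_n-\lambda_{n+1})$.

Using (10), we obtain

$$\mathbb E[Z_{n+1}-Z_n\mid\mathcal F_n]=-\alpha_n\big(\bar\tau+\partial_er(x_n)+o(1)\big)+O(\lambda_n-\lambda_{n+1}).$$

The martingale part of $Z_n$ converges, since its conditional variances are $O(\alpha_n^2/\lambda_n^2)$. On the event $\{x_n\to0\}$, the display forces $|Z_n|\to\infty$, whereas the definition of $Z_n$ gives $Z_n\to0$. This event therefore has probability zero, for every initial point. ∎

## V. Spurious Attractors and the Necessity of Cone Positivity

When $p>3q$, the noise is negligible at scale $\lambda_n$. We look for an attractor of the mean field near a kink that is not a minimizer. The local model must be homogeneous, so that one function serves for all widths.

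**Definition 2.** A *trap* consists of:

- a subspace $E$, with orthogonal projection $P$;
- a sublinear function $h=h\circ P$ that takes a negative value;
- a nonempty compact set $Q\subset E$ that the flow of $\dot y=-PHh(y)$ maps into its interior in $E$ at all positive times.

The next statement is a lock-in result of the usual kind [23]. Its proof is in Appendix III.

**Proposition 4.** *If a trap exists and $p>3q$, then there are $f\in\mathcal C$ and an initial point for which $\liminf f(x_n)\ge0>\min f$ with positive probability.*

Each set $Q$ below is defined by finitely many smooth inequalities. It suffices to check that the field points strictly inward at every active constraint.

**Lemma 4.** *An estimator without a kernel has a trap.*

*Proof.* Choose $a,e$ with $\tau\not\equiv0$, and write points of $E=\operatorname{span}(a,e)$ as $y=sa+te$. Let $c_a$ and $c_e$ be the components of $\frac12\int\langle a,u\rangle^2d\nu(u)$ along $a$ and $e$. For a small $\kappa>0$, put $w=\kappa t$ and

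$$h(y)=A\max_{|b|\le N}\Big[b(s-w)-\frac{wb^2}2\Big]+|s|+\theta t,$$

$$Q=\{w_1\le w\le w_2,\ \ |s-w+c_a|\le r\}.$$

All the parameters are positive, and $r\le1$. The function $h$ is sublinear. The maximum equals $(s-w)^2/(2w)$ when $w>0$ and $|s-w|\le Nw$.

Take $N=2(|c_a|+3)/w_1$. For small $\kappa$, this formula then holds within distance one of $Q$. As $\kappa\to0$, uniformly in the coordinates $(s,w)$ on $Q$,

$$\langle a,Hh\rangle\to\frac Aw(s-w+c_a)+\psi(s),\qquad\langle e,Hh\rangle\to\frac{Ac_e}w+\tau(s)+\theta. \tag{11}$$

We need the second limit to be negative at $w=w_1$ and positive at $w=w_2$.

*Case 1: $c_e\ne0$.* Replacing $e$ by $-e$ if necessary, assume $c_e<0$. Take $w_1=1$, $w_2=3$, $r=1$ and $\theta=A|c_e|/2$. The signs are correct for all large $A$.

*Case 2: $c_e=0$.* Choose $s_0\ne-c_a$ with $\tau(s_0)\ne0$. Replacing $a$ by $-a$ reverses the signs of $s_0$ and $c_a$, and replacing $e$ by $-e$ reverses the sign of $\tau$. We may thus assume that $w_1:=s_0+c_a>0$ and $\tau(s_0)<0$. Put $\theta=|\tau(s_0)|/2$. Choose $r$ so that $\tau<-\theta$ on $[s_0-r,s_0+r]$, and choose $w_2>w_1$ with $w_2-c_a-r\ge1$. The signs are then correct for every $A$.

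In both cases, take $A$ large enough that also $Ar/w_2>\sup|\psi|$. The lateral sides of $Q$ have outer normals $\pm(a-\kappa e)$. By (11), the field $-PHh$ points strictly inward on all four sides once $\kappa$ is small. Finally, $\partial_eh\ge\theta-\kappa A(N+N^2/2)>0$ for small $\kappa$, so $h(-e)<0$. ∎

Suppose from now on that there is a kernel $k$. Let $e$ be a unit vector and let $\Pi$ project onto $e^\perp$. Call $z_0\in e^\perp$ *pinnable* if there is a sublinear function $\phi$ on $e^\perp$ such that

$$\bar\phi(z)=\int\phi(z+\Pi u)\,k(u)\,du$$

is strictly convex near $z_0$.

**Lemma 5.** *Suppose that no trap exists and that $z_0\in e^\perp$ is pinnable. Then every sublinear $h_1$ with $\partial_eh_1\ge0$ satisfies*

$$\int\partial_eh_1(te+z_0+u)\,k(u)\,du\ge0\qquad\forall\,t\in\mathbb R.$$

*Proof.* The integral equals $\langle e,Hh_1(te+z_0)\rangle$. By dominated convergence, it tends to $h_1(e)\ge0$ as $t\to\infty$. Suppose it is negative at $t_1$. Then there are $\theta>0$, $t_2>t_1$ and a small $r>0$ such that $\langle e,Hh_1\rangle+\theta$ is negative on the bottom, and positive on the top, of the cylinder

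$$Q=\{te+z:\ t_1\le t\le t_2,\ z\in e^\perp,\ \|z-z_0\|\le r\}.$$

Define

$$h(te+z)=h_1(te+z)+\theta t+A\big(\phi(z)-\langle\nabla\bar\phi(z_0),z\rangle\big).$$

By (5), the last term adds $A(\nabla\bar\phi(z)-\nabla\bar\phi(z_0))$ to $Hh$. This vector has no component along $e$. By strict convexity, its inner product with $z-z_0$ is positive on the lateral boundary. For large $A$, the field $-Hh$ therefore points strictly into $Q$. Since $\partial_eh\ge\theta$, we have a trap, which is a contradiction. ∎

**Proposition 5.** *Let $d\ge3$. If the estimator has a kernel and no trap, then the kernel is cone-positive.*

*Proof.* We enlarge the set of points known to be pinnable until it contains every point.

*Step 1: $k$ has positive variance in every direction.* Apply the construction of Lemma 5 in the line $E=\mathbb Re$, with $h_1(y)=\max(\langle e,y\rangle,0)$. No pinning is needed there. It shows that every half-space has nonnegative mass. With $\bar u=\int u\,k(u)\,du$, it follows that

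$$\int\langle e,u-\bar u\rangle^2k(u)\,du=\int_0^\infty2r\,k\big(\{|\langle e,u-\bar u\rangle|>r\}\big)\,dr>0. \tag{12}$$

The inequality is strict because the mass in the integrand tends to one as $r\downarrow0$.

*Step 2: distant points are pinnable.* Let $e,\omega$ be orthonormal, and let $F=\{e,\omega\}^\perp$. This subspace is nontrivial because $d\ge3$. Use the coordinates $y=te+(w/\kappa)\omega+z$ with $z\in F$, and write $u_F$ for the projection of $u$ onto $F$. The sublinear function

$$\phi=\max_{b\in F,\ \|b\|\le4}\big[\langle b,z\rangle-w\|b\|^2/2\big]$$

equals $\|z\|^2/(2w)$ when $w>0$ and $\|z\|\le4w$. Near $(w,z)=(1,0)$, as $\kappa\to0$,

$$\bar\phi=\int\frac{\|z+u_F\|^2}{2(w+\kappa\langle\omega,u\rangle)}\,k(u)\,du\ \longrightarrow\ \frac{\|z+\bar u_F\|^2+\varsigma}{2w}\qquad\text{in }C^2.$$

Here $\varsigma=\int\|u_F-\bar u_F\|^2k(u)\,du$ is positive by (12), so the limit has a positive definite Hessian. Thus $\omega/\kappa\in e^\perp$ is pinnable for all small $\kappa$.

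Fix $t_0\in\mathbb R$, $z_1\in F$ and $r,A>0$. Apply Lemma 5 at the point $\omega/\kappa$ to

$$h_1=\max\big\{t-wt_0,\ A(\|z-wz_1\|-wr),\ 0\big\}.$$

Almost everywhere, $\partial_eh_1$ is the indicator of the set where the first entry is the largest. Let $\kappa\to0$ and then $A\to\infty$. We obtain

$$k\big(\{u:\ \langle e,u\rangle>t_0,\ u_F\in B\}\big)\ge0 \tag{13}$$

for the ball $B=\bar B(z_1,r)\cap F$. By Lebesgue differentiation, (13) holds for every Borel set $B\subset F$. Letting $t_0\to-\infty$, and varying $e$ and $\omega$, shows that all one-dimensional marginals of $k$ are nonnegative.

*Step 3: every point is pinnable.* Fix a unit vector $\omega$, let $\bar k$ be the marginal of $k$ on $\omega^\perp$, and take $\phi(z)=\|z\|$ on $\omega^\perp$. Up to a positive factor, $\bar\phi(z)$ is the average, over unit vectors $a\in\omega^\perp$, of

$$\int|\langle a,z+u\rangle|\,k(u)\,du.$$

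By Step 2, each of these functions is convex.

Suppose that $\bar\phi$ is affine on a segment $[z,z']$ with $z\ne z'$. By continuity in $a$, each of these functions is then affine on that segment. Consequently $k$ gives zero mass to every slab

$$\Sigma_a=\{u:\ -\langle a,u\rangle\text{ lies strictly between }\langle a,z\rangle\text{ and }\langle a,z'\rangle\}.$$

Choose a unit vector $e$ orthogonal to $a$ and $\omega$, so that $a\in F=\{e,\omega\}^\perp$. Split $\Sigma_a$ into four parts, according to whether $\langle e,u\rangle>t_0$ and whether $u_F\in B$. By (13) for $e$ and $-e$, each part has nonnegative mass. Hence each has mass zero. Since $t_0$ and $B$ are arbitrary, $\bar k=0$ almost everywhere on $\Sigma_a\cap\omega^\perp$.

These open slabs cover every point $x\in\omega^\perp$ off the line through $-z$ and $-z'$. To see this, choose $a$ orthogonal to $x+(z+z')/2$ but not to $z-z'$. Since $\dim\omega^\perp\ge2$, we get $\bar k=0$ almost everywhere, contradicting $\int\bar k=1$. So $\bar\phi$ is strictly convex, and every point of $\omega^\perp$ is pinnable.

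*Step 4: cones.* For any unit vector $e$, apply Lemma 5 to $h_1(te+z)=\max(t,A\|z\|)$. By Step 3, $k$ gives nonnegative mass to every translate of $\{t>A\|z\|\}$. For a fixed apex, the radial image of $k\,du$ is therefore an integrable density on the sphere with nonnegative mass on every small cap. This density is nonnegative, which is cone positivity. ∎

Necessity in Theorem 1(c) now follows from Proposition 4, Lemma 4 and Proposition 5.

**Remark 1.** Lemma 4 and Step 1 hold for $d=2$ as well. Steps 2 and 3 use the third dimension. We do not know whether cone positivity is necessary in the plane.

## VI. Leveraging the Classification for Persistent Bias and Standard Estimators

We first return to the setting of [1]. Keep $\lambda_n\equiv\lambda$ fixed, and take positive deterministic steps with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Consider

$$x_{n+1}=x_n-\alpha_n(g_n+b_n),\qquad\|b_n\|\le\epsilon, \tag{14}$$

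where the bias $b_n$ is $\mathcal F_n$-measurable.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose the estimator has a cone-positive kernel. For every $f\in\mathcal C$ and $\delta>0$ there are $\lambda_0,\epsilon_0>0$ such that, for $\lambda\le\lambda_0$ and $\epsilon\le\epsilon_0$, the iterates (14) satisfy $\limsup\operatorname{dist}(x_n,S)\le\delta$ almost surely.*

*(ii) Suppose $d\ge3$ and the estimator has no cone-positive kernel. Then there are $f\in\mathcal C$ and $\delta,\lambda_0>0$ with the following property. For every $\lambda\le\lambda_0$, and with $b_n\equiv0$, some initial point gives $\liminf\operatorname{dist}(x_n,S)\ge\delta$ with positive probability.*

*Proof.* For (i), take $\lambda_0$ from Proposition 1 and $\epsilon_0=c_\delta/4$. Then $\langle H_\lambda f(x_n)+b_n,\hat x_n\rangle\ge c_\delta/4$ whenever $\operatorname{dist}(x_n,S)\ge\delta$. Apply (6), with $b_n$ added to the mean field, and Lemma 2.

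For (ii), a trap exists by Lemma 4 and Proposition 5. Appendix III gives one function $f$ with $\min f<0$ such that, for each small $\lambda$ and a suitable initial point, $\liminf f(x_n)\ge-C\lambda$ with positive probability. The constant $C$ does not depend on $\lambda$. Since $f$ is Lipschitz, the claim follows. ∎

We now show that all three classes in Theorem 1 occur. Call an estimator *exact on cubics* if $Hh=\nabla h$ for every polynomial $h$ of degree at most three. This property is necessary for a bias of order $o(\lambda^2)$ on smooth functions.

**Corollary 1.** *Let Assumptions 1–3 hold and let $d\ge2$.*

1. *An estimator whose offsets take finitely many values is universal if and only if $p<3q$.*
2. *No estimator that is exact on cubics is universal for $p>3q$. If it has a kernel, it is universal if and only if $p\le3q$.*
3. *There is an estimator whose kernel changes sign and which is universal for all gains in Assumption 3.*

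*Proof.* In the first case, a kernel would be constant on the connected complement of a finite set. It would then vanish, so no kernel exists.

In the second case, any kernel has zero first and second moments by (5), so (12) fails. Hence there is a trap, by Step 1 of Proposition 5 if a kernel exists and by Lemma 4 otherwise. Apply Proposition 4 and Theorem 1.

For the third case, let $\theta$ be uniform on the sphere. The stencil $u^{1,2}=\pm r\theta$, $v^{1,2}=\pm d\theta/(2r)$ has the uniform density on $\bar B(0,r)$ as its kernel [4]. An affine combination of these estimators for $r=1$ and $r=1/3$ has a kernel that is a positive multiple of

$$\mathbf 1_{\bar B(0,1)}-2\cdot\mathbf 1_{\bar B(0,1/3)}.$$

Along any ray, this function equals $-1$ on at most one segment, of length at most $2/3$. That segment is followed by one of length at least $2/3$ on which the function equals $+1$. The polar weight increases along the ray, so every cone has nonnegative mass. ∎

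**Remark 2.** The estimators of [7], [8] use $u^{1,2}=\pm r\theta$ and $v^{1,2}=\pm\frac d2K(r)\theta$. Here $r$ is uniform on $[-1,1]$, $K$ is bounded, and $\mathbb E[rK(r)]=1$. Reflection symmetry gives $\tau\equiv0$, so they have a kernel by Lemma 3. They are exact on cubics when $\mathbb E[r^3K(r)]=0$, and they are then universal exactly when $p\le3q$. Their tuning for strongly convex objectives of smoothness $\beta>3$ is $p=1$, $q=1/(2\beta)$, which lies outside this range. The conflict between high order and positivity is analogous to Godunov's barrier for monotone difference schemes [24].

## VII. Conclusion

For bounded linear difference estimators, nondegenerate i.i.d. noise with finite moments, and the usual power-law gains, we have characterized almost sure convergence on all coercive Lipschitz convex functions in dimension at least three. The answer depends only on the sign of $p-3q$, the existence of a kernel, and the mass that the kernel gives to cones. The same cone condition decides whether small constant widths and small persistent biases are tolerated.

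Three questions remain open here: the necessity of cone positivity in the plane, unbounded stencils, and gains for which $\lambda_n^3/\alpha_n$ diverges more slowly than every power of $n$.

## Appendix I. Proof of Theorem 1(a)

The argument is a discrete form of the local-time estimate from Tanaka's formula. Normalize $\min f=0$. Let $f_\lambda(x)=\mathbb Ef(x+\lambda X)$, where $X$ is a standard Gaussian vector.

*Curvature bounds the bias.* For $\pi\in\partial f(x)$, the function $r(u)=f^{x,\lambda}(u)-\langle\pi,u\rangle$ is convex and nonnegative, and $r(0)=0$. Also $H_\lambda f(x)-\pi=\int r\,d\nu$. Jensen's inequality on unit balls gives $\sup_{\bar B(0,1)}r\le C\,\mathbb Er(X)$. By convexity and Gaussian integration by parts,

$$\|H_\lambda f(x)-\pi\|\le C\,\mathbb E\langle\nabla r(X),X\rangle=C\lambda\,\Delta f_\lambda(x). \tag{15}$$

*Noise detects the curvature.* The distributional Hessian of $f$ is positive semidefinite. For $\|y\|\le\lambda$, the density of $\mathcal N(y,4\lambda^2\mathbb I_d)$ dominates a fixed multiple of that of $\mathcal N(0,\lambda^2\mathbb I_d)$. Thus $\nabla^2f_{2\lambda}(x+y)\succeq c\,\nabla^2f_\lambda(x)$ for such $y$, with $c>0$. For every $y$ it follows that

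$$f_{2\lambda}(x+y)\ge f_{2\lambda}(x)+\langle\nabla f_{2\lambda}(x),y\rangle+\frac c2\,y^\top\nabla^2f_\lambda(x)\,y\,\mathbf 1\{\|y\|\le\lambda\}.$$

Take $y=-\alpha_ng_n$. Assumption 3 implies $\lambda_n^2/\alpha_n\to\infty$. By (4), the conditional mean of $yy^\top\mathbf 1\{\|y\|\le\lambda_n\}$ is $(\alpha_n/\lambda_n)^2(\Gamma+o(1))$, uniformly in $x_n$. So, for some $c'>0$ and all large $n$,

$$\mathbb E[f_{2\lambda_n}(x_{n+1})\mid\mathcal F_n]\ge f_{2\lambda_n}(x_n)-C\alpha_n+c'\frac{\alpha_n^2}{\lambda_n^2}\Delta f_{\lambda_n}(x_n). \tag{16}$$

*A corrected Lyapunov function.* Let $Z_n=V(x_n)-\eta f_{2\lambda_n}(x_n)$ with $0<\eta<1$, and choose $\pi_n\in\partial f(x_n)$. By (6), (15) and (16),

$$\mathbb E[Z_{n+1}-Z_n\mid\mathcal F_n]\le-\alpha_n\big(\langle\nabla V(x_n),\pi_n\rangle-C\eta\big)+\frac{\alpha_n^2}{\lambda_n^2}\Big(C\frac{\lambda_n^3}{\alpha_n}-c'\eta\Big)\Delta f_{\lambda_n}(x_n)+\vartheta_n.$$

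Here $\vartheta_n=C(\alpha_n^2/\lambda_n^2+\lambda_n-\lambda_{n+1})$ is summable, and it also bounds the conditional second moment of the increment. Since $p<3q$, the curvature term is eventually nonpositive.

If $Z_n>\sqrt{1+\delta^2}$, then $\operatorname{dist}(x_n,S)>\delta$. For small $\eta$, inequality (2) and Lemma 2 give $\limsup Z_n\le\sqrt{1+\delta^2}$. Finally, $Z_n\ge(1-\eta G)V(x_n)-o(1)$. Let $\eta\downarrow0$ and then $\delta\downarrow0$. ∎

## Appendix II. Proof of Proposition 2

The block from $n$ to $n[T]$ has $O(\lambda_n/\alpha_n)=o(n)$ steps. Hence $\alpha_l/\alpha_n\to1$ and $\lambda_l/\lambda_n\to1$ uniformly on it. Put $h_n=f^{x_n,\lambda_n}$ and $y_l=(x_l-x_n)/\lambda_n$. By (4),

$$y_{l+1}=y_l-\frac{\alpha_l}{\lambda_n}\big(Hh_n(y_l)+o(1)\big)-\frac{\alpha_l}{\lambda_n}D_l-\frac{\alpha_l}{\lambda_n\lambda_l}\zeta_l,$$

where the $o(1)$ term is uniform.

Use $\alpha_l/\lambda_n$ as the time step. The terms in $D_l$ have total variance $O(\alpha_n/\lambda_n)\to0$. By the invariance principle for independent summands, the partial sums of the last term converge weakly to a Brownian motion with covariance $\Gamma/\rho$. These estimates and the boundedness of the drift give $\mathbb E[\|y_{n[T]}\|^2\mid\mathcal F_n]\le C$. This is the second assertion.

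Now take any sequence of starting indices tending to infinity, and any starting points. By compactness, we may assume $h_n\to h$. Grönwall's inequality and the continuous mapping theorem show that $y_{n[T]}$ converges in law to $Y_T$ in (8). The $L^2$ bound gives $\mathbb E\,h_n(y_{n[T]})\to J_T(h)$. Since also $J_T(h_n)\to J_T(h)$, the first assertion holds uniformly. ∎

## Appendix III. Proof of Proposition 4

We treat $p>3q$ together with the case of a small constant width, which is used in Theorem 2.

Let $r$ be a convex, Lipschitz, coercive function with Lipschitz gradient that vanishes on the unit ball. For large $A$, the function

$$f(x)=h(x)+A\,r(Px)+A\,r(x-Px)$$

belongs to $\mathcal C$. It satisfies $\min f<0$ and $f(x)\ge-C\|Px\|$.

Put $y_n=Px_n/\lambda_n$, $\beta_n=\alpha_n/\lambda_{n+1}$ and $M_{n+1}=D_n+\zeta_n/\lambda_n$. Suppose that $y_n$ is within distance one of $Q$ and that $\lambda_n$ is small. Then $r(Px)$ vanishes at all queried points, and the gradient of the last term of $f$ lies in $E^\perp$. By the homogeneity of $h$,

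$$y_{n+1}=y_n-\beta_n\big(PHh(y_n)+O(\lambda_n)+o(1)\big)-\beta_nPM_{n+1}. \tag{17}$$

Here we used $\lambda_n/\lambda_{n+1}-1=o(\beta_n)$.

Starting from a large index $N$, divide the indices into consecutive windows on which $\sum\beta_n\in[1,2]$. The image of $Q$ under the flow at times in $[1,2]$ is a compact subset of the interior of $Q$. Grönwall's inequality therefore gives $\eta>0$ with the following property, once $N$ is large and the width is small. Suppose a window starts in $Q$, and the partial sums of $\beta_nM_{n+1}$ in it have norm at most $\eta$. Then $y_n$ stays within distance one of $Q$ and ends the window in $Q$.

For $p>3q$, consider the window that starts at $n$. By Burkholder's inequality, the conditional moment of order $2j$ of its largest partial sum is at most

$$C_j\Big(\sum_l\beta_l^2/\lambda_l^2\Big)^j\le C_j'\,n^{-j(p-3q)}.$$

Choose $j$ with $j(p-3q)\ge2$. Given $\mathcal F_N$, the probability that some window violates the bound $\eta$ is then $O(1/N)$. For constant width, Doob's inequality bounds this probability by $C(\lambda)\sum_{n\ge N}\alpha_n^2$. In either case it is less than $1/2$ for large $N$.

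It remains to reach $Q$ at time $N$. Fix a realization of the first $N-1$ stencils and noises. The map $x_1\mapsto x_N$ is continuous and differs from the identity by a bounded map, so it is surjective by Brouwer's theorem. Hence some rational point $x_1$ is sent into the open set $\{x:\ Px/\lambda_N\in\operatorname{int}Q\}$. There are countably many rational points, so one fixed $x_1$ is sent there with positive probability.

From this initial point, $\|Px_n\|\le C\lambda_n$ for all $n\ge N$ with positive probability, where $C$ depends only on $Q$. On that event $f(x_n)\ge-C\lambda_n$ for all $n\ge N$. ∎
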